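# Bounded perturbation resilience in norm: strong convergence of extragradient-type methods depends only on the problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient and subgradient extragradient methods for monotone variational inequalities in Hilbert space are known to converge weakly under summable perturbations. We ask whether such perturbations can destroy convergence in norm, and show that they cannot: if the exact method converges in norm from every starting point, then so does every perturbed run. This follows from a dichotomy. On a given problem, either the extragradient, subgradient extragradient, Tseng, Popov, inertial and proximal point methods all converge in norm from every starting point, or each of them fails on an open set of starting points. The step sizes play no role, provided that they are bounded and bounded away from zero. The proof rests on a shadowing estimate that is uniform in time. Examples show that both cases occur, that neither bound on the step sizes can be dropped, and that resilience in norm fails for pseudomonotone mappings.

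## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous. We consider the variational inequality (VI) of finding $x^*\in C$ such that
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

Korpelevich's *extragradient method* [16] solves it by the iteration
$$y^k=P_C(x^k-\gamma_kF(x^k)),\qquad x^{k+1}=P_C(x^k-\gamma_kF(y^k)),\tag{1.2}$$
where $\gamma_k$ is a constant or is found by a line search. In the *subgradient extragradient method* of Censor, Gibali and Reich [9], the second projection is onto a half-space containing $C$.

Dong, Gibali, Jiang and Tang [11] proved that both methods still converge weakly when summable errors are added. They express this as *bounded perturbation resilience* (BPR), the property on which superiorization is based. BPR is defined as an implication [11, Definition 4.2]: if the exact sequences converge, then so do the perturbed ones. In infinite dimensions this has two readings, and [11] settles the weak one. We study the other.

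> Suppose that (1.2) converges in norm from every starting point. Does it still converge in norm under summable perturbations?

The hypothesis is a real restriction. Methods of this kind can converge only weakly, as shown by Genel and Lindenstrauss [12], Güler [14] and Hundal [15], and more recently in [4, 6, 7].

For iterations of a nonexpansive operator the answer is yes, by Butnariu, Reich and Zaslavski [8]. Their argument does not apply here. The extragradient operator can be expansive [13], and the bounds on the distance between two runs in [5, 26] grow with the number of iterations. Moreover, under a line search the perturbed run uses different step sizes from the exact run, so one must compare different algorithms.

Such comparisons belong to the theory of asymptotic equivalence; see Passty [20], Miyadera and Kobayasi [17], and [2, 10]. There a discrete scheme is compared with a continuous semigroup, assuming square-summable steps or, in [14], a subdifferential operator. We know of no earlier result comparing two nonvanishing step-size sequences for a general monotone operator, even for the proximal point method.

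We answer the question affirmatively (Theorem 4.3) by proving that norm convergence from all starting points is a property of the pair $(C,F)$ alone (Theorem 3.7). The main tool is Theorem 3.6. It bounds the distance between runs of two different methods, at all times, by the residuals of *only one* of them. It also shows that, on a fixed problem, the exact one-step methods have the same polynomial order of convergence (Theorem 3.8).

Section 2 collects standard facts, and Section 3 proves the general results. Section 4 applies them to the perturbed and inertial methods, and Section 5 to other algorithms. Section 6 gives examples showing that the hypotheses are needed.

## 2 Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, $N_C$ for the normal cone of $C$, and $S$ for the solution set of (1.1). The following facts are standard; see, for example, [3].

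**Lemma 2.1.** If $D\subseteq\mathcal H$ is nonempty, closed and convex, then $\langle x-P_D(x),u-P_D(x)\rangle\le0$ for all $x\in\mathcal H$ and $u\in D$.

**Lemma 2.2 (Minty).** If $F$ is monotone and continuous on $\mathcal H$, then $F+N_C$ is maximal monotone, $S$ is closed and convex, and
$$S=\{p\in C:\langle F(u),p-u\rangle\le0\text{ for all }u\in C\}.$$

**Lemma 2.3 (Opial).** If $S\neq\emptyset$, $\lim_k\|x^k-p\|$ exists for every $p\in S$, and all weak cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.

## 3 Dissipative sequences

The following assumptions hold throughout, except in Section 6.2.

**Condition 3.1.** The set $S$ is nonempty.

**Condition 3.2.** The mapping $F$ is monotone on $\mathcal H$.

**Condition 3.3.** The mapping $F$ is $L$-Lipschitz on $\mathcal H$.

Given $x^k\in\mathcal H$, $y^k\in C$ and step sizes $\tau_k>0$, put
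$$U_k=\|x^k-y^k\|,\quad V_k=\|x^{k+1}-y^k\|,\quad r_k=\max\{U_k,V_k\},\quad t_k=\sum_{j<k}\tau_j.$$

**Definition 3.4.** Let $0<\kappa\le1$ and $0<a\le b<\infty$. The sequence is *$(\kappa,a,b)$-dissipative* if $\tau_k\in[a,b]$ and, for all $k\ge0$ and $u\in C$,
$$\|x^{k+1}-u\|^2+2\tau_k\langle F(u),y^k-u\rangle\le\|x^k-u\|^2-\kappa r_k^2+\delta_k+2\varepsilon_k\|y^k-u\|,\tag{3.1}$$
where $\delta_k\in\mathbb R$ and $\varepsilon_k\ge0$ satisfy
$$\Delta:=\sup_{n\ge0}\sum_{k<n}\delta_k<\infty,\qquad E:=\sum_k\varepsilon_k<\infty.$$
The *defect* of the sequence is $\mathcal E=\sqrt\Delta+E$. A *dissipative method* assigns to each $x^0\in C$ a dissipative sequence starting at $x^0$, with zero defect and with $\kappa,a,b$ independent of $x^0$.

Inequalities of the form (3.1) underlie the $O(1/t)$ rates in [11, 18] and the hybrid proximal framework of [22, 24]. A method need not depend continuously on $x^0$, so line searches are allowed. Negative values of $\delta_k$ will accommodate methods with memory.

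It is useful to write (3.1) in continuous time. Let $c_k=V_k^2-U_k^2$, so that $|c_k|\le r_k^2$ and
$$\|x^{k+1}-u\|^2-\|x^k-u\|^2=c_k+2\langle x^{k+1}-x^k,y^k-u\rangle.\tag{3.2}$$
Put $g_k=\delta_k-\kappa r_k^2-c_k$. Taking $u=y^k$ in (3.1) shows that $g_k\ge0$.

Let $x(t)$ be the piecewise affine curve with $x(t_k)=x^k$. On $[t_k,t_{k+1})$ set
$$y(t)=y^k,\quad r(t)=r_k,\quad g(t)=g_k/\tau_k,\quad\varepsilon(t)=\varepsilon_k/\tau_k.$$
Then (3.1) becomes
$$2\langle\dot x+F(u),y-u\rangle\le g+2\varepsilon\|y-u\|\quad\text{for all }u\in C.\tag{3.3}$$
On the same interval we have
$$\|x-y\|\le r,\qquad\|\dot x\|\le\frac{2r}{\tau_k},\qquad\int_{t_k}^{t_{k+1}}2\langle\dot x,x-y\rangle\,dt=c_k.\tag{3.4}$$

### 3.1 Convergence analysis

**Lemma 3.5.** For a dissipative sequence, $\sum r_k^2<\infty$ and $\sum|\delta_k|<\infty$. Moreover, $\lim_k\|x^k-p\|$ exists for every $p\in S$, and $\{x^k\}$ converges weakly to a point of $S$.

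*Proof.* Let $p\in S$ and $d_k=\|x^k-p\|$. Since $\langle F(p),y^k-p\rangle\ge0$ and $\|y^k-p\|\le d_k+r_k$, (3.1) gives
$$d_{k+1}^2+\tfrac\kappa2r_k^2\le d_k^2+\delta_k+2\varepsilon_kd_k+\tfrac2\kappa\varepsilon_k^2.\tag{3.5}$$
Summing, we obtain for $m\le n$
$$d_m^2+\tfrac\kappa2\sum_{k<m}r_k^2\le d_0^2+\Delta+\tfrac2\kappa E^2+2E\max_{k\le n}d_k.$$
Hence $\{d_k\}$ is bounded and $\sum r_k^2<\infty$. Since $g_k\ge0$, we have $\delta_k\ge-r_k^2$. Together with $\Delta<\infty$, this gives $\sum|\delta_k|<\infty$. Now (3.5) shows that $\{d_k\}$ converges.

Finally, $\|x^{k+1}-x^k\|\le2r_k\to0$ and $\tau_k\ge a$. So (3.1) yields $\limsup_k\langle F(u),y^k-u\rangle\le0$ for each $u\in C$. Lemmas 2.2 and 2.3 complete the proof. $\Box$

We now compare two sequences, marking the quantities of the second by a hat. Comparing interpolants of discrete variational inequalities is a technique from a posteriori error analysis [19]. The choice of test point below comes from the theory of enlargements of monotone operators [23].

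**Theorem 3.6 (Shadowing).** There is a constant $K$, depending only on $\kappa$ and $b/a$, such that any two $(\kappa,a,b)$-dissipative sequences satisfy, for every $n\ge1$,
$$\max_{0\le t\le\hat t_n}\|x(t)-\hat x(t)\|\le K\Big(\|x^0-\hat x^0\|+\mathcal E+\hat{\mathcal E}+\Big(\sum_{k:\,t_k<\hat t_n}r_k^2\Big)^{1/2}\Big).\tag{3.6}$$

*Proof.* Put $q=b/a$, $\theta=\kappa/2$ and $D(t)=\|x(t)-\hat x(t)\|$. Define
$$R^2=\sum_{k:\,t_k<\hat t_n}r_k^2,\qquad P_m^2=\sum_{j<m}\hat r_j^2,\qquad M=P_n+\max_{m\le n}D(\hat t_m).$$

Apply (3.3) to both sequences at the same point $u=(1-\theta)y+\theta\hat y\in C$. Divide the first inequality by $\theta$, divide the second by $1-\theta$, and add. The terms containing $F(u)$ cancel, leaving
$$2\langle\dot x-\dot{\hat x},y-\hat y\rangle\le\frac g\theta+\frac{\hat g}{1-\theta}+2(\varepsilon+\hat\varepsilon)\|y-\hat y\|.$$
Write $x-\hat x=(y-\hat y)+(x-y)-(\hat x-\hat y)$. By (3.4), almost everywhere,
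$$\frac{d}{dt}D^2\le\Big[\frac{\hat g}{1-\theta}+2\langle\dot{\hat x},\hat x-\hat y\rangle\Big]+\frac g\theta+\frac{4r^2+8r\hat r}{a}+2(\varepsilon+\hat\varepsilon)\|y-\hat y\|.\tag{3.7}$$

We integrate over $[0,\hat t_m]$, where $m\le n$. By (3.4), the bracket contributes
$$\sum_{j<m}\Big(\frac{\hat g_j}{1-\theta}+\hat c_j\Big)=\frac1{1-\theta}\sum_{j<m}\big(\hat\delta_j-\kappa\hat r_j^2-\theta\hat c_j\big)\le2\hat\Delta-\frac\kappa2P_m^2.$$
This negative term will absorb the residuals of the second sequence.

Since $0\le g_k\le\delta_k+r_k^2$, the integral of $g$ is at most $\Delta+R^2$. By the Cauchy–Schwarz inequality, the integral of $(4r^2+8r\hat r)/a$ is at most $4qR^2+8qRP_m$.

For the last term, note that on $[\hat t_j,\hat t_{j+1}]$ with $j<n$, the curve $\hat x$ moves by at most $2\hat r_j$ and the curve $x$ by at most $2qR$. Thus, on $[0,\hat t_n)$,
$$D\le2M+2qR,\qquad\|y-\hat y\|\le D+r+\hat r\le3(M+qR).\tag{3.8}$$

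Collecting these estimates gives
$$D(\hat t_m)^2+\frac\kappa2P_m^2\le D(0)^2+\frac2\kappa(\Delta+R^2)+2\hat\Delta+4qR^2+8qRM+6(E+\hat E)(M+qR).$$
Let $Q=D(0)+\mathcal E+\hat{\mathcal E}+R$. Since the last inequality holds for all $m\le n$, we get $M^2\le K_1Q(Q+M)$, where $K_1$ depends only on $\kappa$ and $q$. Hence $M\le(K_1+1)Q$, and (3.8) gives (3.6). $\Box$

**Theorem 3.7 (Dichotomy).** Exactly one of the following statements holds.

- **(N)** Every dissipative sequence converges in norm to a point of $S$.
- **(W)** For every $(\kappa,a,b)$ there are $w\in C$ and $\zeta>0$ such that no $(\kappa,a,b)$-dissipative sequence with $\|x^0-w\|+\mathcal E<\zeta$ converges in norm.

In particular, (N) holds as soon as one dissipative method converges in norm from a dense set of starting points in $C$.

*Proof.* Dissipative methods exist by Lemma 4.2 below, so (N) and (W) exclude each other.

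Suppose that (N) fails. By Lemma 3.5, some dissipative sequence satisfies $x^k\rightharpoonup p$ and $\|x^k-p\|\to\ell>0$. Fix $(\kappa,a,b)$. After decreasing $\kappa,a$ and increasing $b$, we may assume that this sequence is $(\kappa,a,b)$-dissipative. By Lemma 3.5, its tail from index $n$ has defect $\mathcal E_n\to0$, and $R_n^2:=\sum_{k\ge n}r_k^2\to0$.

Choose $n$ and $\zeta>0$ such that $K(\zeta+\mathcal E_n+2R_n)\le\ell/3$, and let $w=y^n$. Then $\|x^n-w\|\le R_n$. For any $(\kappa,a,b)$-dissipative sequence with $\|\hat x^0-w\|+\hat{\mathcal E}<\zeta$, Theorem 3.6 gives
$$\|x(t_n+t)-\hat x(t)\|\le\ell/3\quad\text{for all }t\ge0.$$
If $\hat x^k\to\hat p$, then $\limsup_k\|x^k-\hat p\|\le\ell/3$. Weak lower semicontinuity of the norm gives $\|p-\hat p\|\le\ell/3$. Hence $\ell\le2\ell/3$, a contradiction. This proves (W).

Under (W), each dissipative method fails on a nonempty relatively open subset of $C$, which gives the last assertion. $\Box$

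### 3.2 Convergence rate

The next result has content in finite dimensions as well.

**Theorem 3.8.** Let $p\in S$, $\varrho,\nu>0$ and $\mathcal B=\{x\in C:\|x-p\|\le\varrho\}$. Suppose that one dissipative method satisfies $\operatorname{dist}(\hat x^m,S)\le cm^{-\nu}$ for all $m\ge1$ and $\hat x^0\in\mathcal B$. Then for every $(\kappa,a,b)$ there is $c'$ such that every $(\kappa,a,b)$-dissipative sequence with $x^0\in\mathcal B$ and $\delta_k=\varepsilon_k=0$ satisfies
$$\operatorname{dist}(x^N,S)\le c'N^{-\nu}\quad\text{for all }N\ge1.$$

*Proof.* We may assume that $(\kappa,a,b)$ also serves for the given method. Put $l=\lceil b/a\rceil$ and $d_k=\operatorname{dist}(x^k,S)$. By (3.1), $\|x^k-p\|\le\varrho$ and $d_{k+1}^2+\kappa r_k^2\le d_k^2$.

Fix $n\ge0$ and $m\ge1$, and let
$$W^2=\sum_{k=n}^{n+lm-1}r_k^2\le\frac{d_n^2-d_{n+lm}^2}{\kappa}.$$
Start the given method at $P_C(x^n)\in\mathcal B$, which is within $r_n\le W$ of $x^n$. Since $\hat t_m\le t_{n+lm}-t_n$, Theorem 3.6 gives $\|x(t_n+\hat t_m)-\hat x^m\|\le2KW$. Some $x^j$ with $j\le n+lm$ is within $2W$ of $x(t_n+\hat t_m)$. Therefore
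$$d_{n+lm}\le d_j\le cm^{-\nu}+2(K+1)W.$$
Squaring and rearranging, we find $\beta<1$, depending only on $K$ and $\kappa$, such that
$$d_{n+lm}^2\le\beta d_n^2+2c^2m^{-2\nu}.$$

Choose $\zeta\in(0,1)$ with $\beta':=\beta(1-\zeta)^{-2\nu}<1$. For $N\ge2l/\zeta$, take $m=\lfloor\zeta N/l\rfloor$ and $n=N-lm$. Then
$$N^{2\nu}d_N^2\le\beta'n^{2\nu}d_n^2+2c^2(2l/\zeta)^{2\nu}.$$
As $d_k\le\varrho$ for all $k$, induction bounds $N^{2\nu}d_N^2$ uniformly. $\Box$

## 4 The bounded perturbation resilience in norm

### 4.1 The extragradient and subgradient extragradient methods

The following scheme contains the methods of [11] with outer perturbations ($e_1^k,e_2^k$) and with bounded perturbations ($e_0^k=\lambda_kv^k$), run without a stopping test.

**Algorithm 4.1.**

**Step 0.** Choose $x^0\in\mathcal H$, $\mu\in(0,1)$ and $0<a\le b$.

**Step 1.** Put $w^k=x^k+e_0^k$ and compute $y^k=P_C(w^k-\gamma_kF(w^k)+e_1^k)$, where $\gamma_k\in[a,b]$ satisfies
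$$\gamma_k\|F(w^k)-F(y^k)\|\le\mu\big(\|x^k-y^k\|+\|e_0^k\|\big).\tag{4.1}$$

**Step 2.** Compute $x^{k+1}=P_{D_k}(w^k-\gamma_kF(y^k)+e_2^k)$, where either $D_k=C$ or
$$D_k=\{v\in\mathcal H:\langle w^k-\gamma_kF(w^k)+e_1^k-y^k,v-y^k\rangle\le0\}.$$
Return to Step 1 with $k+1$ in place of $k$.

Inequality (4.1) holds whenever $\gamma_k\le\mu/L$. Thus constant steps in $(0,1/L)$ are admissible. So is backtracking from $\sigma$ by a factor $\rho\in(0,1)$, with $a=\min\{\sigma,\mu\rho/L\}$ and $b=\sigma$.

We assume that
$$\sum_k\big(\|e_0^k\|+\|e_1^k\|^2+\|e_2^k\|\big)<\infty.\tag{4.2}$$
In particular, the errors in the first projection need only be square summable.

**Lemma 4.2.** Under (4.2), Algorithm 4.1 generates a dissipative sequence with $\tau_k=\gamma_k$ and $\kappa=(1-\mu)/2$. Without perturbations, $\delta_k=\varepsilon_k=0$.

*Proof.* Put $e^k=e_0^k+e_2^k$, and let $u\in C\subseteq D_k$. Lemma 2.1 gives
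$$\langle x^k-\gamma_kF(y^k)+e^k-x^{k+1},u-x^{k+1}\rangle\le0.$$
This is equivalent to
$$\begin{aligned}\|x^{k+1}-u\|^2+2\gamma_k\langle F(y^k),y^k-u\rangle\le{}&\|x^k-u\|^2-U_k^2-V_k^2+2\langle e^k,y^k-u\rangle\\&+2\langle w^k-\gamma_kF(y^k)+e_2^k-y^k,x^{k+1}-y^k\rangle.\end{aligned}$$
For either choice of $D_k$ we have $\langle w^k-\gamma_kF(w^k)+e_1^k-y^k,x^{k+1}-y^k\rangle\le0$. Hence
$$\begin{aligned}\|x^{k+1}-u\|^2+2\gamma_k\langle F(y^k),y^k-u\rangle\le{}&\|x^k-u\|^2-U_k^2-V_k^2+2\|e^k\|\|y^k-u\|\\&+2V_k\|\gamma_k(F(w^k)-F(y^k))+e_2^k-e_1^k\|.\end{aligned}\tag{4.3}$$

Let $\beta_k=\|e_0^k\|+\|e_1^k\|+\|e_2^k\|$. By (4.1), the last norm is at most $\mu U_k+\beta_k$. Furthermore,
$$-U_k^2-V_k^2+2V_k(\mu U_k+\beta_k)\le-(1-\mu)r_k^2+2\beta_kr_k\le-\frac{1-\mu}2r_k^2+\frac{2\beta_k^2}{1-\mu}.$$
Monotonicity gives $\langle F(y^k),y^k-u\rangle\ge\langle F(u),y^k-u\rangle$. So (3.1) holds with $\delta_k=2\beta_k^2/(1-\mu)$ and $\varepsilon_k=\|e^k\|$. $\Box$

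We can now answer the question from the introduction.

**Theorem 4.3.** Suppose that, for one admissible step-size rule, the unperturbed extragradient method or subgradient extragradient method converges in norm from a dense set of starting points in $C$. Then every sequence generated by Algorithm 4.1 under (4.2) converges in norm to a solution of (1.1). This holds for all starting points, all admissible step sizes and both choices of $D_k$.

*Proof.* By Lemma 4.2 the unperturbed algorithm is a dissipative method, so Theorem 3.7 gives (N). The perturbed sequences are dissipative by the same lemma. $\Box$

### 4.2 The inertial methods

Theorem 4.3 covers the methods of [11] with summable inertial terms. Constant inertia, in the spirit of [1], can also be treated.

Let $x^{-1}=x^0$, $d^k=x^k-x^{k-1}$ and $w^k=x^k+\alpha d^k$, where $0\le\alpha<1$. Obtain $y^k$ and $x^{k+1}$ by one unperturbed step of Algorithm 4.1 taken from $w^k$. Thus $\gamma_k\|F(w^k)-F(y^k)\|\le\mu\|w^k-y^k\|$.

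**Theorem 4.4.** Suppose that $\chi:=\alpha(1+\alpha)/(1-\alpha)^2<(1-\mu)/2$. Then the inertial method converges in norm from every $x^0\in C$ if and only if (N) holds. Otherwise it fails on a nonempty relatively open subset of $C$.

*Proof.* Put $\bar x^k=x^k+\frac\alpha{1-\alpha}d^k$. Then $\bar x^0=x^0$ and
$$(1-\alpha)(\bar x^{k+1}-\bar x^k)=d^{k+1}-\alpha d^k=x^{k+1}-w^k.\tag{4.4}$$
Define
$$W_k^2=\|w^k-y^k\|^2+\|x^{k+1}-y^k\|^2,\qquad G_k=\tfrac\alpha{1-\alpha}\big(\|d^{k+1}\|^2-\alpha^2\|d^k\|^2\big).$$
By (4.4),
$$(1-\alpha)\big(\|\bar x^{k+1}-u\|^2-\|\bar x^k-u\|^2\big)=\|x^{k+1}-u\|^2-\|w^k-u\|^2+G_k.$$
Apply (4.3) to the step from $w^k$. We find that $(\bar x^k,y^k)$ satisfies (3.1) with $\tau_k=\gamma_k/(1-\alpha)$, $\varepsilon_k=0$ and
$$\delta_k=\kappa r_k^2+\frac{G_k-(1-\mu)W_k^2}{1-\alpha},$$
where $r_k$ refers to $\bar x^k$.

To estimate the partial sums, use
$$2W_k^2\ge\|d^{k+1}-\alpha d^k\|^2\ge(1-\alpha)\big(\|d^{k+1}\|^2-\alpha\|d^k\|^2\big).$$
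With $N_n=\sum_{k\le n}\|d^k\|^2$, this gives
$$2\sum_{k<n}W_k^2\ge(1-\alpha)^2N_n+\alpha(1-\alpha)\|d^n\|^2.$$
Consequently,
$$\sum_{k<n}G_k=\alpha(1+\alpha)N_n+\frac{\alpha^3}{1-\alpha}\|d^n\|^2\le2\chi\sum_{k<n}W_k^2.$$
Also $r_k\le W_k+\frac\alpha{1-\alpha}(\|d^k\|+\|d^{k+1}\|)$, so $\sum_{k<n}r_k^2\le K_\alpha\sum_{k<n}W_k^2$ for a constant $K_\alpha$. Since $2\chi<1-\mu$, a sufficiently small $\kappa=\kappa(\alpha,\mu)$ makes $\Delta=0$.

Thus $\{\bar x^k\}$ defines a dissipative method. Lemma 3.5 and (4.4) give $d^k\to0$, so $\bar x^k-x^k\to0$. Now apply Theorem 3.7. $\Box$

## 5 The extension to other methods

**Theorem 5.1.** The following are dissipative methods when their step sizes lie in a fixed interval $[a,b]\subset(0,\infty)$. Hence each converges in norm from every point of $C$ under (N), and fails on a nonempty relatively open subset of $C$ under (W).

1. The proximal point method $x^{k+1}=(I+\tau_k(F+N_C))^{-1}x^k$.
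2. Tseng's method [25]: $y^k$ is as in (1.2), $\gamma_k\|F(x^k)-F(y^k)\|\le\mu U_k$ with $\mu<1$, and $x^{k+1}=y^k+\gamma_k(F(x^k)-F(y^k))$.
3. Popov's method [21]: $y^k=P_C(x^k-\gamma_kF(y^{k-1}))$ and $x^{k+1}=P_C(x^k-\gamma_kF(y^k))$, with $y^{-1}=x^0$ and $bL<1/3$.
4. The projected gradient method $x^{k+1}=P_C(x^k-\tau_kF(x^k))$, if $b<2\beta$ and $\langle F(x)-F(u),x-u\rangle\ge\beta\|F(x)-F(u)\|^2$ for all $x,u$.

In cases 1, 2 and 4 we have $\delta_k=\varepsilon_k=0$, so Theorem 3.8 applies as well.

*Proof.* Suppose that a sequence satisfies the hybrid condition of [22]:
$$\frac{x^k-x^{k+1}}{\tau_k}\in F(y^k)+N_C(y^k),\qquad V_k\le\mu U_k.\tag{5.1}$$
Then (3.2) and monotonicity give (3.1) with $\kappa=1-\mu^2$ and no error terms. This covers case 2, and also case 1 with $y^k=x^{k+1}$ and $\mu=0$.

In case 3, put $\mu=bL$ and $V_{-1}=0$. The derivation of (4.3) is valid with $F(y^{k-1})$ in place of $F(w^k)$. Since $\|y^k-y^{k-1}\|\le U_k+V_{k-1}$, the remainder is at most
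$$-U_k^2-V_k^2+2\mu V_k(U_k+V_{k-1})\le-(1-3\mu)r_k^2+\mu(V_{k-1}^2-V_k^2).$$
The numbers $\delta_k=\mu(V_{k-1}^2-V_k^2)$ have nonpositive partial sums, as required.

In case 4, take $y^k=x^{k+1}$. Lemma 2.1 gives
$$\|x^{k+1}-u\|^2+2\tau_k\langle F(x^k),y^k-u\rangle\le\|x^k-u\|^2-r_k^2.$$
The assumption on $F$ gives $\langle F(x^k)-F(u),y^k-u\rangle\ge-r_k^2/(4\beta)$. So we may take $\kappa=1-b/(2\beta)$. $\Box$

**Corollary 5.2.**

(i) Let $A$ be any maximal monotone operator with a zero. Whether $x^{k+1}=(I+\lambda_kA)^{-1}x^k$ converges in norm for every $x^0\in\mathcal H$ does not depend on $\{\lambda_k\}$, provided that $0<\inf\lambda_k\le\sup\lambda_k<\infty$.

(ii) Let $T:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point. Whether $x^{k+1}=(1-\lambda_k)x^k+\lambda_kTx^k$ converges in norm for every $x^0\in\mathcal H$ does not depend on $\{\lambda_k\}$, provided that $0<\inf\lambda_k\le\sup\lambda_k<1$.

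*Proof.* (i) Given two step-size sequences in $[a,b]$, put $\nu=a/3$, $C=\mathcal H$ and $F=(I-(I+\nu A)^{-1})/\nu$. This mapping is monotone and Lipschitz, and has the same zeros as $A$.

Let $v^k=(x^k-x^{k+1})/\lambda_k\in Ax^{k+1}$ and $y^k=x^{k+1}+\nu v^k$. Then $F(y^k)=v^k$, $V_k=\nu\|v^k\|$ and $U_k=(\lambda_k-\nu)\|v^k\|$. So (5.1) holds with $\mu=1/2$. Both iterations are therefore dissipative methods for the same VI, and Theorem 3.7 applies.

(ii) Apply case 4 of Theorem 5.1 with $C=\mathcal H$, $F=I-T$ and $\beta=1/2$. $\Box$

## 6 Examples

### 6.1 Both alternatives occur, and the step-size bounds are needed

As in [12, 15], we use a weakly null curve of unit vectors. Here it is a travelling Gaussian of increasing width, and we can determine exactly when the iterates converge in norm.

Let $\mathcal H=L^2(\mathbb R)$ and
$$(Fx)(\xi)=\tfrac12\big(x(\xi+1)-x(\xi-1)\big).$$
This operator is linear and skew, with $\|F\|\le1$. Let $h\in C^1[1,\infty)$ be positive and satisfy
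$$h(1)=1,\qquad\tfrac38\le t\dot h(t)/h(t)\le\tfrac58.\tag{6.1}$$
Then $t^{3/8}\le h(t)\le t^{5/8}$ and $0\le\dot h\le h/t\le1$. Define
$$z(t)(\xi)=(\pi h(t)^2)^{-1/4}\exp\Big(-\frac{(\xi-t)^2}{2h(t)^2}\Big),\qquad C=\overline{\operatorname{conv}}\{z(t):t\ge1\}.$$
We have $\|z(t)\|=1$ and $z(t)\rightharpoonup0$. Hence $C$ lies in the unit ball and $0\in S$.

**Lemma 6.1.** Let $\eta(t)=h(t)^{-3}+h(t)^2t^{-3}$, which is integrable on $[1,\infty)$.

(i) We have $\|\dot z(t)\|\le1/h(t)$, and $\langle\dot z(t)+Fz(t),y\rangle\ge-\eta(t)$ for all $y\in C$.

(ii) For each $\beta>0$ there are $c>0$ and $T_\beta$ with the following property. If $y\in C$, $s\ge T_\beta$ and $\langle y,z(s)\rangle\ge\beta$, then $\langle Fu,y\rangle\ge c/h(s)$ for some $u\in C$.

*Proof.* (i) Let $\partial_hz$ denote the derivative of the Gaussian with respect to its width. Then $\dot z=-\partial_\xi z+\dot h\,\partial_hz$. The vectors $\partial_\xi z$ and $\partial_hz$ are orthogonal and have norm $1/(\sqrt2h)$, which proves the first claim.

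By Plancherel's theorem and $|\sin\omega-\omega|\le|\omega|^3/6$, we have $\|Fz-\partial_\xi z\|\le h^{-3}$. It therefore suffices to show that $\dot h(t)\langle\partial_hz(t),z(s)\rangle\ge-h(t)^2/t^3$ for every $s\ge1$.

With $h=h(t)$, $\tilde h=h(s)$ and $d=t-s$, Gaussian integration gives
$$\langle z(t),z(s)\rangle=\sqrt{\frac{2h\tilde h}{h^2+\tilde h^2}}\exp\Big(-\frac{d^2}{2(h^2+\tilde h^2)}\Big).\tag{6.2}$$
Differentiating in $h$,
$$\langle\partial_hz(t),z(s)\rangle=\langle z(t),z(s)\rangle\Big[\frac{\tilde h^2-h^2}{2h(h^2+\tilde h^2)}+\frac{hd^2}{(h^2+\tilde h^2)^2}\Big].$$
For $s\ge t$ the bracket is nonnegative. For $s<t$ we have $0\le h-\tilde h\le hd/t$, because $h(t)/t$ decreases. The bracket is then at least
$$-\frac d{ht}+\frac{d^2}{4h^3}\ge-\frac h{t^2}.$$
Since $0<\langle z(t),z(s)\rangle\le1$ and $0\le\dot h\le h/t$, the claim follows.

(ii) Choose $N\ge16\sqrt\pi/\beta^2$. For large $s$, the interval $J=[s,s+Nh(s)]$ lies in $[s,2s]$, so $h\le2h(s)$ on $J$. By (6.2), the mean $\bar z$ of $z$ over $J$ satisfies
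$$\|\bar z\|^2\le\frac1{Nh(s)}\int_{\mathbb R}e^{-v^2/(16h(s)^2)}\,dv=\frac{4\sqrt\pi}N\le\frac{\beta^2}4.$$
Thus $\langle y,z(\cdot)\rangle$ drops to $\beta/2$ somewhere on $J$. The mean value theorem gives $t\in J$ with $\langle y,\dot z(t)\rangle\le-\beta/(2Nh(s))$. Since $h(t)\eta(t)\to0$, part (i) yields $\langle Fz(t),y\rangle\ge\beta/(4Nh(s))$ for large $s$. $\Box$

In the next theorem the step sizes need not be bounded above or away from zero. The theorem applies to the proximal point method with arbitrary steps, and to (1.2) when $\sup\gamma_k<1$, since the verifications of (3.1) above use no other bounds.

**Theorem 6.2.** Fix $\kappa\in(0,1]$ and steps $\tau_k>0$ with $\sum\tau_k=\infty$. Consider the sequences with $x^0\in C$ that satisfy (3.1) with $\delta_k=\varepsilon_k=0$. Put
$$\Sigma=\sum_k\frac{\tau_k^2}{h(1+t_k)^2}.$$

(i) If $\Sigma<\infty$ and $T$ is large, then no such sequence with $\|x^0-z(T)\|\le1/4$ converges in norm.

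(ii) If $\Sigma=\infty$, then all such sequences converge in norm to a solution.

In particular, (N) holds if and only if $\int_1^\infty h(t)^{-2}dt=\infty$. For $h(t)=t^\nu$ with $3/8\le\nu\le5/8$, this means $\nu\le1/2$.

*Proof.* Taking $u=0$ in (3.1) shows that $\|x^k\|$ is nonincreasing and that $\sum r_k^2<\infty$. All points involved lie in the unit ball, so (3.1) also gives
$$\tau_k\langle Fu,y^k\rangle\le4r_k\quad\text{for all }u\in C.\tag{6.3}$$

Suppose that $s_k\ge1$ and $s_{k+1}=s_k+\tau_k$. On $[t_k,t_{k+1}]$, compare $x(t)$ with $z=z(s_k+t-t_k)$. Use (3.3) with $u=z$, Lemma 6.1(i), and $\langle\dot z,z\rangle=\langle Fz,z\rangle=0$. This gives
$$\frac d{dt}\|x-z\|^2\le2\langle\dot x,x-y\rangle+g+2\eta+2r\|\dot z\|.$$
Since $c_k+g_k=-\kappa r_k^2$, integration yields
$$\|x^{k+1}-z(s_{k+1})\|^2\le\|x^k-z(s_k)\|^2-\kappa r_k^2+\frac{2r_k\tau_k}{h(s_k)}+2\int_{s_k}^{s_{k+1}}\eta.\tag{6.4}$$

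(i) Take $s_k=T+t_k$. By (6.4),
$$\|x^k-z(s_k)\|^2\le\frac1{16}+\frac1\kappa\sum_j\frac{\tau_j^2}{h(T+t_j)^2}+2\int_T^\infty\eta.$$
By dominated convergence, the right side is at most $1/9$ for large $T$. As $z(s_k)\rightharpoonup0$ and $\|z(s_k)\|=1$, a norm limit of $\{x^k\}$ would have norm both at most $1/3$ and at least $2/3$.

(ii) Since $h\ge1$, we have $\sum\tau_k^2=\infty$. Hence $r_k/\tau_k\to0$ and $y^k\rightharpoonup p$ along some subsequence. By (6.3) and Lemma 2.2, $p\in S$. Therefore $\|x^k-p\|^2$ decreases to a limit $\ell$. Suppose that $\ell>0$.

Along the subsequence, $\langle y^k-p,y^k\rangle\to\ell$. By the definition of $C$, there are $\sigma_k\ge1$ with $\liminf\langle y^k-p,z(\sigma_k)\rangle\ge\ell$. Bounded arcs of $z$ are compact and $y^k-p\rightharpoonup0$, so $\sigma_k\to\infty$. It follows that $\liminf\langle x^k,z(\sigma_k)\rangle\ge\ell$ along the subsequence.

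Take $c$ and $T_\beta$ from Lemma 6.1(ii) with $\beta=\ell/4$. Choose $n$ in the subsequence so large that $\sigma_n\ge T_\beta$, $\langle x^n,z(\sigma_n)\rangle\ge3\ell/4$, $r_k\le\ell/4$ for $k\ge n$, and
$$\frac12\Big(\|x^n\|^2-\lim_k\|x^k\|^2\Big)+\frac4c\sum_{k\ge n}r_k^2+\int_{\sigma_n}^\infty\eta\le\frac\ell4.\tag{6.5}$$
For $k\ge n$, put $s_k=\sigma_n+t_k-t_n$ and $\psi_k=\langle x^k,z(s_k)\rangle$.

If $\psi_k\ge\ell/2$, then $\langle y^k,z(s_k)\rangle\ge\beta$. Lemma 6.1(ii) and (6.3) then give
$$\tau_k/h(s_k)\le4r_k/c.\tag{6.6}$$
In that case (6.4) implies
$$\psi_{k+1}\ge\psi_k-\frac12\big(\|x^k\|^2-\|x^{k+1}\|^2\big)-\frac4cr_k^2-\int_{s_k}^{s_{k+1}}\eta.$$
By (6.5) and induction, $\psi_k\ge\ell/2$ for all $k\ge n$, so (6.6) holds for all $k\ge n$. Since $h(s_k)\le\sigma_nh(1+t_k)$ by (6.1), we get $\Sigma<\infty$, a contradiction. Hence $\ell=0$.

For the last assertion, apply (i), (ii) and Theorem 3.7 to the proximal point method with $\tau_k=1$. $\Box$

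Thus the extragradient method can converge only weakly even when $F$ is a bounded skew linear operator. The same family shows that the step sizes in Theorem 3.7 cannot tend to zero or to infinity, however slowly.

**Corollary 6.3.** Let $\tau_k>0$ and $\sum\tau_k=\infty$.

(i) If $\tau_k\to0$ and $\sup\tau_k<1$, there is a problem satisfying (N) on which the extragradient and proximal point methods with steps $\tau_k$ fail to converge in norm from some starting points.

(ii) If $\tau_k\to\infty$, there is a problem satisfying (W) on which the proximal point method with steps $\tau_k$ converges in norm from every point of $C$.

*Proof.* Let $f(v)=v^{-3/4}(1+v)^{-1/2}$ and $f_T(t)=f(t/T)/T$. The function $f$ is decreasing and integrable on $(0,\infty)$, and $-vf'(v)/f(v)\in[3/4,5/4]$. Also $f_T(t)\le T^{-1/4}t^{-3/4}$.

For $T_j\ge2^j$ and $0<a_j\le1$, define $h^{-2}$ to be $\sum_ja_jf_{T_j}$, multiplied by the constant that makes $h(1)=1$. This series and its derivative converge uniformly on $[1,\infty)$, so (6.1) holds. Moreover, $\int_1^\infty h^{-2}=\infty$ exactly when $\sum a_j=\infty$. The number $\Sigma$ is a constant multiple of $\sum_ja_j\Phi(T_j)$, where
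$$\Phi(T)=\sum_k\tau_k^2f_T(1+t_k).$$

In case (i), each term of $\Phi(T)$ tends to zero as $T\to\infty$, and the tail from index $n$ is at most $(\sup_{k\ge n}\tau_k)\int_0^\infty f$. Hence $\Phi(T)\to0$. Choose $a_j=1$ and $T_j$ with $\Phi(T_j)\le2^{-j}$.

In case (ii), $\Phi(T)\ge(\inf_{k\ge n}\tau_k)\int_{(1+t_n)/T}^\infty f$ for every $n$. Hence $\Phi(T)\to\infty$. Choose $a_j=2^{-j}$ and $T_j$ with $\Phi(T_j)\ge2^j$.

Theorem 6.2 gives both conclusions. $\Box$

### 6.2 Resilience in norm fails for pseudomonotone mappings

Recall that $F$ is *pseudomonotone* if $\langle F(x),u-x\rangle\ge0$ implies $\langle F(u),u-x\rangle\ge0$. Many convergence proofs for (1.2) extend to such mappings. Theorem 4.3 does not.

**Theorem 6.4.** There is a $3$-Lipschitz pseudomonotone mapping on $C=\mathcal H$, with $S=\{0\}$, such that for every constant step $\gamma\in(0,1/3)$:

(i) the method (1.2) converges in norm from every starting point;

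(ii) there are perturbed runs, with $e_0^k=e_1^k=0$ and $\sum\|e_2^k\|$ arbitrarily small, that converge weakly but not in norm.

*Proof.* Let $\mathcal H=L^2([1/2,1];\mathbb C)$, regarded as a real Hilbert space, and let $(Bx)(\omega)=i\omega x(\omega)$. Then $B$ is skew and $\|x\|/2\le\|Bx\|\le\|x\|$. For $t\ge1$, put
$$z(t)(\omega)=(1-t^{-1/2})\sqrt2\,e^{-i\omega t}.$$
Then $z(t)\rightharpoonup0$, while $\|z(t)\|$ increases to $1$. Define
$$\phi(x)=\min\Big\{1,\ \inf_{t\ge1}\big(\|x-z(t)\|+e^{-t}\big)\Big\},\qquad F(x)=\phi(x)Bx.$$

The function $\phi$ is $1$-Lipschitz and equals $1$ when $\|x\|\ge2$, so $F$ is $3$-Lipschitz. It is positive, because $z(t)$ has no norm cluster point as $t\to\infty$. Hence $S=\{0\}$. The quantities $\langle F(x),u-x\rangle$ and $\langle F(u),u-x\rangle$ are both positive multiples of $\langle Bx,u\rangle$, so $F$ is pseudomonotone.

(i) Inequality (4.3) does not use monotonicity. With $u=0$ it gives
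$$\|x^{k+1}\|^2\le\|x^k\|^2-(1-3\gamma)(U_k^2+V_k^2),\qquad U_k\ge\tfrac\gamma2\phi(x^k)\|x^k\|.$$
Suppose that $\|x^k\|$ decreases to a positive limit. Then $\sum\phi(x^k)^2<\infty$ and $x^{k+1}-x^k\to0$. For large $k$, choose $s_k$ with
$$\|x^k-z(s_k)\|+e^{-s_k}\le2\phi(x^k).$$
Then $s_k\to\infty$, so the limit of $\|x^k\|$ is $1$. Thus $\|x^k\|\ge1$, and $2\phi(x^k)\ge s_k^{-1/2}$.

We also have $z(s_{k+1})-z(s_k)\to0$. The function $v\mapsto\int_{1/2}^1(1-\cos\omega v)\,d\omega$ is continuous, positive for $v\ne0$, and tends to $1/2$ at infinity. Hence $s_{k+1}-s_k\to0$, and $s_k\le k$ for large $k$. This gives $\sum\phi(x^k)^2=\infty$, a contradiction.

(ii) Let $s_0=T\ge1$, and define recursively
$$x^k=z(s_k),\quad\theta_k=\gamma\phi(x^k),\quad y^k=x^k-\theta_kBx^k,\quad\theta_k'=\gamma\phi(y^k),\quad s_{k+1}=s_k+\theta_k'.$$
Since $|\theta_k'-\theta_k|\le\theta_k/3$ and $\phi(x^k)\le e^{-s_k}$, we have $\frac23\theta_k\le\theta_k'\le e^{-s_k}$. Positivity and continuity of $\phi$ force $s_k\to\infty$. So $x^k\rightharpoonup0$ and $\|x^k\|\to1$.

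The exact step from $x^k$ leads to $(I-\theta_k'B+\theta_k\theta_k'B^2)x^k$, which is within $2(\theta_k')^2$ of $e^{-\theta_k'B}x^k$. The latter point is at distance $s_k^{-1/2}-s_{k+1}^{-1/2}$ from $x^{k+1}$. Finally, $(\theta_k')^2\le\int_{s_k}^{s_{k+1}}e^{1-t}dt$. Thus $\{x^k\}$ is a perturbed run with
$$\sum_k\|e_2^k\|\le T^{-1/2}+2e^{1-T},$$
which is arbitrarily small for large $T$. $\Box$

## Conclusions

For monotone Lipschitz variational inequalities, the extragradient and subgradient extragradient methods are bounded perturbation resilient in norm. Consequently, if such a method converges in norm from every starting point, so does each superiorized version of it. Conversely, if it does not, then no other dissipative method and no other choice of step sizes in a compact subinterval of $(0,\infty)$ restores norm convergence from all starting points. The examples show that the dichotomy needs both bounds on the step sizes, and that resilience in norm needs more than pseudomonotonicity.
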